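# Directed robust network optimization under polyhedral demand uncertainty has no $K^{0.38}$-approximation unless NP has randomized quasi-polynomial algorithms

Claude

*Autonomous unpublished manuscript*

**Keywords:** Robust optimization, Network optimization, Polyhedral uncertainty, Dynamic routing, Hardness of approximation

#### ABSTRACT

We consider the problem of installing capacities at minimum linear cost on a directed network so that every demand vector in a given polytope can be routed. The problem is known to be strongly NP-hard and to admit no constant-factor approximation unless P = NP. It can be approximated within $O(\sqrt K)$, where $K$ is the number of demands. We show that a polynomial loss is necessary. Unless NP has randomized quasi-polynomial time algorithms, no polynomial-time algorithm achieves ratio $K^{\theta-\varepsilon}$ for any $\varepsilon>0$, where $\theta=(3-\sqrt5)/2>0.381$. This holds for a single source, paths of at most two arcs, and a polytope given by explicit linear constraints on the demands. The same bound applies to the minimum congestion problem. Assuming only P ≠ NP, we exclude the ratio $K^{1/(\log\log K)^{C}}$ for some constant $C$, even on single-source networks of treewidth two.

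## 1. Introduction

In telecommunication and distribution networks, capacity usually has to be bought before the demand is known, whereas routes can be chosen afterwards. A standard model consists of a directed graph $G=[X,U]$, a list of $K$ source–sink pairs, and a polytope $\mathcal D\subset\mathbb R_+^K$ of possible demand vectors. A capacity vector is *robust feasible* if every $d\in\mathcal D$ can be routed within it by a fractional flow, which may depend on $d$. One may wish to test a given capacity vector, or to find a cheapest robust feasible one. The present paper is concerned with how well these tasks can be carried out approximately.

Minoux [10] proved that both tasks are strongly NP-hard, even with a single source and a knapsack-constrained uncertainty set. Hardness results for hose polytopes are due to Gupta et al. [7] and Chekuri et al. [4]. These results concern exact solutions.

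Al-Najjar, Ben-Ameur and Leguay [1] showed that neither the minimum linear cost nor the minimum congestion can be approximated within a constant factor unless P = NP. Under the Exponential Time Hypothesis they obtained the lower bound $\Omega(\log |X|/\log\log |X|)$. Their instances are undirected and have many sources.

For directed graphs, the same authors [2] proved that static routing gives an $O(\sqrt K)$-approximation for both objectives. They also obtained conditional lower bounds of the form $2^{\log^{1-\varepsilon}K}$ and $K^{c/\log\log K}$, but for a more general problem in which additional restrictions are placed on the flows. To our knowledge, no lower bound $K^{\Omega(1)}$ was known for either problem.

Throughout the paper $m=|U|$, *quasi-polynomial* means $2^{(\log n)^{O(1)}}$, BPQP denotes bounded-error randomized quasi-polynomial time, and
$$\theta=\frac{3-\sqrt5}{2}=0.3819\ldots$$
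Our main result (Theorems 1 and 2) is that, unless NP ⊆ BPQP, neither objective can be approximated within $m^{\theta-\varepsilon}$ in polynomial time. The instances have a single source and no flow restrictions. They satisfy $K\le m$, so the ratio $K^{\theta-\varepsilon}$ is excluded as well. Under this assumption, the best achievable exponent of $K$ therefore lies between $0.381$ and $1/2$. Under the weaker assumption P ≠ NP we obtain an almost polynomial lower bound (Theorem 3). Our uncertainty sets are general polytopes, and we make no claim about approximating the knapsack-constrained subclass of [10].

Several ingredients come from earlier work. The uncertainty set is built from a Sherali–Adams relaxation [13] of a system that encodes a truth assignment by its multilinear extension [3]. The encoding is shortened by means of the expanders of Guruswami, Umans and Vadhan [8]. Hair and Sahai [9] recently used algebraic expanders, and short measurements separating a bounded set of candidates, to prove hardness for lattice problems; the latter idea influenced Proposition 1. Our network attaches a symbol to every pair among a few indices, in the spirit of the graph test of Samorodnitsky and Trevisan [12].

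Section 2 treats approximate feasibility testing and contains the main reduction. Section 3 transfers the result to minimum cost capacity expansion. Section 4 deals with a special class of networks under the assumption P ≠ NP.

## 2. Hardness of approximate feasibility testing

For positive capacities $c=(c_u)_{u\in U}$, the *congestion* $\operatorname{cong}(G,c,\mathcal D)$ is the least $\beta\ge0$ such that $\beta c$ is robust feasible. The problem called R-FCNP-PU in [10] asks whether the congestion is at most 1. We prove the following gap version of its hardness.

**Theorem 1.** *For every $\varepsilon\in\,]0,\theta[$ there is a randomized quasi-polynomial time algorithm which maps a 3-CNF formula $\Phi$ to a directed single-source instance $(G,c,\mathcal D)$ with $m$ arcs such that:*

- *if $\Phi$ is satisfiable, the congestion is at least $m^{\theta-\varepsilon}$;*
- *if $\Phi$ is unsatisfiable, the congestion is at most 1 with probability at least $2/3$.*

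*Every directed path of $G$ has at most two arcs. The polytope $\mathcal D$ is given by $d\ge0$ and linear equations in the demand variables alone, with coefficients in $\{0,\pm1\}$.*

The proof has three steps. We first attach to $\Phi$ a polytope describing a large family of short strings, called rows. If $\Phi$ is unsatisfiable, very few rows can be made to lie in a prescribed list. We then hash the rows into demands and build a network that can serve these demands. Finally, we turn the auxiliary variables into demands without decreasing the exponent.

### 2.1. A polytope attached to a formula

Fix an integer $\kappa\ge2$. Constants in $O(\cdot)$ may depend on $\kappa$. After padding, $\Phi$ has $n=2^L$ variables, indexed by $\{0,1\}^L$, and $L$ is larger than any constant we need. Let $h$ be the least power of 2 with $h\ge2L$, and put
$$q=h^{6\kappa},\quad \ell=\kappa L,\quad Q=q^\ell,\quad k=6\kappa(\kappa+2)\ell,\quad \nu=2k\ell,\quad \delta=h^6 .$$
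Thus $h^k=Q^{\kappa+2}$, $\delta=q^{1/\kappa}$, $k=O(L)$, $\nu=O(L^2)$ and $\nu\le\delta$. Let $H\subset F$ be the fields of orders $h$ and $q$.

Identify $F^\nu$ with the polynomials of degree less than $\nu$ over $F$. Find an irreducible polynomial $E$ of degree $\nu$ by exhaustive search. For $a\in F$ define $\varphi_a:F^\nu\to F^k$ by
$$\varphi_a(f)=\big((f^{h^j}\bmod E)(a)\big)_{0\le j<k}.$$
This map is $H$-linear, and its first coordinate is $f(a)$. By [8, Theorem 3.3], every $S\subseteq F^\nu$ with $|S|\le h^k$ satisfies
$$\sum_{a\in F}|\varphi_a(S)|\ \ge\ \big(q-(\nu-1)(h-1)k\big)\,|S|. \tag{1}$$

A map from $H^j$ to $F^k$ or $F^\nu$ is *multi-affine* if each coordinate is a polynomial over $F$ of degree at most one in each variable. If $f:H^j\to F^\nu$ is multi-affine, then so is $\varphi_a\circ f$, by $H$-linearity. For $j\le L$, a nonzero multi-affine map vanishes at a uniformly random point with probability at most $j/h\le1/2$.

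**Lemma 1.** *Let $j\le L$, and let $\Lambda$ be a set of multi-affine maps $H^j\to F^k$ with $q|\Lambda|<h^k$. At most $q|\Lambda|$ multi-affine maps $f:H^j\to F^\nu$ satisfy $\varphi_a\circ f\in\Lambda$ for more than $\delta$ values of $a$.*

**Proof.** Say that a member of a set *collides at $a$* if another member has the same image under $\varphi_a$. By (1), a nonempty $S\subseteq F^\nu$ with $|S|\le h^k$ has at most $2\nu hk|S|$ colliding pairs (member, $a$). Some member therefore collides at no more than $2\nu hk$ values.

Now let $S$ be a nonempty set of at most $h^k$ multi-affine maps $H^j\to F^\nu$. A random choice shows that some $2k\log_2h$ points separate its members. Among the values taken by $S$ at the first point, choose one with at most $2\nu hk$ collisions, and keep only the maps taking that value. Repeat at the other points, until a single map $f$ remains. If $\varphi_a\circ f=\varphi_a\circ f'$ for another $f'\in S$, then $a$ was a collision at the step where $f'$ was discarded. So $f$ collides at no more than $4\nu hk^2\log_2h=O(L^5\log L)$ values, which is at most $\delta$.

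Suppose that $S$ consists of $q|\Lambda|+1$ maps with the property in the statement. The map $f$ just found gives a pair $(a,\varphi_a\circ f)\in F\times\Lambda$ that no other member of $S$ gives. Removing $f$ and repeating, we obtain $|S|$ distinct elements of $F\times\Lambda$, a contradiction. $\square$

We now define a constraint system. It has a variable $B_i(\sigma,x)$ with values in $F^k$ for every level $0\le i\le L$, every word $\sigma$ over $F$ of length at most $\ell$, and every $x\in H^{L-i}$. The prefixes of a word include the empty word $\emptyset$ and the word itself.

For $i<L$, $|\sigma|<\ell$ and $x\in H^{L-i-1}$, define $f_i(\sigma,x)\in F^\nu$ as follows. List the pairs $B_i(\sigma',(0,x)),\,B_i(\sigma',(1,x))$ for the prefixes $\sigma'$ of $\sigma$, by increasing length, and pad with zeros. The constraints are:

- **(C1)** $B_i(\sigma,(\xi,x))=(1-\xi)B_i(\sigma,(0,x))+\xi B_i(\sigma,(1,x))$ for $i<L$ and $\xi\in H$;
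- **(C2)** $B_{i+1}(\sigma a,x)=\varphi_a(f_i(\sigma,x))$ for $i<L$, $|\sigma|<\ell$ and $a\in F$;
- **(C3)** for each clause of $\Phi$, the clause is satisfied when each of its variables $x\in\{0,1\}^L$ is read as true if and only if $B_0(\emptyset,x)\neq0$.

If $\Phi$ is satisfiable, so is this system. Take for $B_0(\emptyset,\cdot)$ the multilinear extension of a satisfying assignment, multiplied by a nonzero vector. Set $B_0(\sigma,\cdot)=0$ for $\sigma\ne\emptyset$ and $B_i(\emptyset,\cdot)=0$ for $i>0$, and define the remaining variables by (C2). All the resulting maps are multi-affine, so (C1) holds.

An assignment to a set $T$ of variables is *admissible* if it satisfies every constraint whose variables all lie in $T$. A point of the polytope $P$ consists of a probability distribution $\mu_T$ on the admissible assignments of $T$, for each $T$ with $|T|\le L^7$. We require that $\mu_{T'}$ be the marginal of $\mu_T$ whenever $T'\subset T$. The linear system defining $P$ can be written down in quasi-polynomial time.

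Given a point of $P$ and a function $Z$ of the variables in such a set $T$, write $\tilde{\mathbb E}Z$ for its expectation under $\mu_T$. The value does not depend on the choice of $T$. We shall apply $\tilde{\mathbb E}$ only to equalities and inequalities that involve at most $L^7$ variables and hold on their admissible assignments.

Let $R=F^\ell$, so that $|R|=Q$. The *row* $\alpha_r$ of $r\in R$ is the tuple of the $\ell+1$ variables of level $L$ indexed by the prefixes of $r$. It takes values in $\Omega=(F^k)^{\ell+1}$, and $\log|\Omega|=O(L^2\log L)$.

**Proposition 1.** *Suppose that $\Phi$ is unsatisfiable. Let $\Lambda\subseteq\Omega$ with $|\Lambda|\le Q^\kappa$, and let $Z\ge0$ be a function of at most $\kappa$ rows. At every point of $P$,*
$$\sum_{r\in R}\tilde{\mathbb E}\big[Z\,\mathbf 1(\alpha_r\in\Lambda)\big]\ \le\ Q^{3/\kappa}\,\tilde{\mathbb E}Z .$$

**Proof.** We derive from $\Lambda$ a list for each level. Unsatisfiability forces level 0 out of its list, and all but $\delta$ choices of the next letter carry this property to the next level.

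*Lists.* Write a multi-affine $f:H^{L-i-1}\to F^\nu$ as a sequence of $\ell$ pairs $(f_{j,0},f_{j,1})$, $0\le j<\ell$, of maps into $F^k$. Its *components* are the $\ell$ maps
$$(\xi,x)\mapsto(1-\xi)f_{j,0}(x)+\xi f_{j,1}(x).$$
Let $\Lambda_L\subseteq F^k$ be the set of all entries of members of $\Lambda$, viewed as maps on the one-point set $H^0$. For $i=L-1,\dots,0$, let $\Lambda_i$ consist of the components of all multi-affine $f$ such that $\varphi_a\circ f\in\Lambda_{i+1}$ for more than $\delta$ values of $a$. By downward induction, Lemma 1 gives $|\Lambda_i|\le\ell q|\Lambda_{i+1}|$ and
$$q|\Lambda_i|\le q(\ell+1)(\ell q)^LQ^\kappa<Q^{\kappa+2}=h^k .$$

*Test points.* Given distinct $a_1,\dots,a_\nu\in F$ and maps $y_1,\dots,y_\nu\in\Lambda_{i+1}$, let $f(x)\in F^\nu$ be the polynomial whose value at each $a_j$ is the first coordinate of $y_j(x)$. The map $f$ is multi-affine, and we call it an *interpolant* of level $i$. Consider the nonzero maps of the following two kinds:

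- differences of two members of $\Lambda_0$;
- maps $\varphi_a\circ f-y$, where $i<L$, $f$ is an interpolant of level $i$, $a\in F$ and $y\in\Lambda_{i+1}$.

Their number is at most $Q^{2(\kappa+2)}+LQ^{(\kappa+2)(\nu+1)}=2^{O(L^3\log L)}$. We evaluate a map on $H^j$ at a point of $H^L$ by using the last $j$ coordinates of that point. A random choice gives a set $Y\subseteq H^L$ with $|Y|\le L^4$ on which none of these maps vanishes identically.

At most one member of $\Lambda_0$ agrees with $B_0(\emptyset,\cdot)$ on $Y$. If there is one, read it as a truth assignment as in (C3), and *select* the first clause it violates. Otherwise select the first clause of $\Phi$. For a clause $e$ put $Z_e=Z\,\mathbf 1(e\text{ is selected})$. Since $Z=\sum_eZ_e$, it suffices to prove the inequality with $Z_e$ in place of $Z$.

Fix $e$, and let $Y_e$ be $Y$ together with the points indexing the variables of $e$. For a word $\sigma$, let $T_\sigma$ consist of the variables of $Z$ and the variables $B_i(\sigma',x)$ for all levels $i$, all prefixes $\sigma'$ of $\sigma$, and all $x$ obtained from $Y_e$. For $i<L$ include also the variables obtained by replacing the first coordinate of $x\in H^{L-i}$ by 0 or 1. Then $|T_\sigma|=O(L^6)\le L^7$.

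*Progress.* Say that $(i,\sigma)$ *escapes* if no member of $\Lambda_i$ agrees with $B_i(\sigma,\cdot)$ on $Y_e$. We need only consider admissible assignments for which $e$ is selected, since $Z_e$ vanishes otherwise. For these, $(0,\emptyset)$ escapes by (C3). Let $i(\sigma)$ be the largest $i$ such that $(i,\sigma')$ escapes for some prefix $\sigma'$ of $\sigma$.

Suppose that $|\sigma|<\ell$ and $i=i(\sigma)<L$. Let $S_\sigma$ be the set of $a\in F$ such that $\varphi_a(f_i(\sigma,\cdot))$ agrees on $Y_e$ with some member of $\Lambda_{i+1}$. This set is a function of the variables in $T_\sigma$. We claim that $|S_\sigma|\le\delta$.

Otherwise, take $\nu$ elements of $S_\sigma$, matching members of $\Lambda_{i+1}$, and their interpolant $f$. At each point of $Y_e$, the polynomials $f(x)$ and $f_i(\sigma,x)$ agree at $\nu$ places, so they are equal. For every $a\in S_\sigma$, the map $\varphi_a\circ f$ thus agrees on $Y$ with a member of $\Lambda_{i+1}$. By the choice of $Y$, it equals that member. Hence all components of $f$ belong to $\Lambda_i$. By (C1), for every prefix $\sigma'$ of $\sigma$, the values of $B_i(\sigma',\cdot)$ on $Y_e$ are those of a component of $f$. So no $(i,\sigma')$ escapes, contrary to the definition of $i$. This proves the claim.

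If $a\notin S_\sigma$, then $(i+1,\sigma a)$ escapes by (C2). In all cases $i(\sigma a)\ge i(\sigma)$.

*Counting.* Put $\Psi(\sigma)=q^{-i(\sigma)}$ if $i(\sigma)<L$. If $i(\sigma)=L$, put $\Psi(\sigma)=0$ and $S_\sigma=\emptyset$. We have shown that
$$Z_e\Psi(\sigma a)\le Z_e\Psi(\sigma)\big(\mathbf 1(a\in S_\sigma)+1/q\big)$$
on the admissible assignments of $T_{\sigma a}$. Apply $\tilde{\mathbb E}$ for each $a$ separately. The right-hand sides all depend only on $T_\sigma$, so they can be added under $\mu_{T_\sigma}$. This gives
$$\sum_{a\in F}\tilde{\mathbb E}[Z_e\Psi(\sigma a)]\le(\delta+1)\,\tilde{\mathbb E}[Z_e\Psi(\sigma)].$$
Finally, $\alpha_r\in\Lambda$ implies $i(r)<L$, so $\mathbf 1(\alpha_r\in\Lambda)\le q^L\Psi(r)$. Since $\Psi(\emptyset)\le1$,
$$\sum_{r\in R}\tilde{\mathbb E}[Z_e\mathbf 1(\alpha_r\in\Lambda)]\le q^L(\delta+1)^\ell\,\tilde{\mathbb E}Z_e\le Q^{3/\kappa}\,\tilde{\mathbb E}Z_e.\qquad\square$$

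If $P$ is empty, linear programming detects this, $\Phi$ is unsatisfiable, and the reduction outputs a fixed feasible instance. From now on $P\neq\emptyset$.

### 2.2. The network

Fix integers $t>v\ge1$, and use the preceding construction with $\kappa\ge4t^2$. Write $[j]=\{1,\dots,j\}$ and put $b=\lfloor Q^{1/v}\rfloor$. The network has a source $s$, a layer of *depots* and a layer of sinks.

- A sink is a pair $(r,p)$, where $r=(r_1,\dots,r_t)\in R^t$ and $p=(p_{ij})_{1\le i<j\le t}$ has entries in $[b]$. The number of sinks is $K=Q^tb^{\binom t2}\le Q^{t^2}$.
- For $I\subseteq[t]$, let $r_I=(r_i)_{i\in I}$ and $p_I=(p_{ij})_{i,j\in I,\,i<j}$. The depots are all triples $(I,r_I,p_I)$, and $I$ is called the *type* of the depot.
- The sink $(r,p)$ receives an arc of capacity 1 from each of its $2^t$ depots $(I,r_I,p_I)$.
- Each depot of type $I$ receives an arc from $s$ of capacity $\rho\,Q^{-|I|}$, where
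$$\rho=\big(2Q^{3/\kappa}\big)^t\max_{0\le i\le t}Q^i\,b^{-\binom i2}. \tag{2}$$

For a set $J$ of sinks, let $c(J)$ be the total capacity of the arcs from $s$ to the depots adjacent to $J$.

For all $i<j$, draw independent uniformly random functions $g_{ij}:R\times\Omega\to[b]$. This is the only random step of the reduction. For $r\in R^t$ define $p(r)$, a function of $t$ rows, by
$$p_{ij}(r)=g_{ij}(r_j,\alpha_{r_i}).$$
The uncertainty set $\mathcal D\subseteq[0,1]^K$ is the image of $P$ under the linear map
$$d(r,p)=\tilde{\mathbb E}\,\mathbf 1\big(p(r)=p\big). \tag{3}$$

Put $A=\lceil t\log_2|\Omega|\rceil+2$, and note that $A\le Q^{3/\kappa}$. The next lemma is a variant of the usual random coding argument.

**Lemma 2.** *With probability at least $2/3$, the following holds. For every $j\in[t]$, every $I\subseteq[j-1]$ and every $w:R\times[b]^I\to\mathbb R_+$, there is a set $\Lambda_w\subseteq\Omega$ with $|\Lambda_w|\le tK^2$ such that*
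$$\sum_{z\in R}w\big(z,(g_{ij}(z,\omega_i))_{i\in I}\big)\le A\Big(\max w+b^{-|I|}\sum_{z,y}w(z,y)\Big) \tag{4}$$
*for every $\omega\in(\Omega\setminus\Lambda_w)^I$.*

**Proof.** The case $I=\emptyset$ is trivial. Fix $j$, a nonempty $I$, and a set $S\subseteq R\times[b]^I$. Put $\mu=b^{-|I|}|S|$. For $\omega\in\Omega^I$, let $N_\omega$ count the $z\in R$ with $(z,(g_{ij}(z,\omega_i))_{i\in I})\in S$. Call $\omega$ *bad* if $N_\omega>A(1+\mu)$. As $N_\omega$ is a sum of independent Bernoulli variables with total mean $\mu$, we have $\mathbb E\,2^{N_\omega}\le e^\mu$. So $\omega$ is bad with probability at most $2^{-A}\le|\Omega|^{-t}/4$.

Tuples that pairwise differ in every coordinate are bad independently. The probability that there are $K$ such bad tuples is therefore at most $4^{-K}$. There are at most $2^K$ sets $S$ and fewer than $2^t$ pairs $(j,I)$. With probability at least $1-2^{t-K}\ge2/3$, no choice of $(j,I,S)$ admits $K$ such bad tuples.

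Assume this event. For each $S$, take a maximal family of bad tuples that pairwise differ in every coordinate, and let $\Lambda_S$ be the set of their entries. Then $|\Lambda_S|\le tK$, and every bad tuple has an entry in $\Lambda_S$.

Given $w$, let $\Lambda_w$ be the union of the $\Lambda_S$ over the sets $S=\{w>\tau\}$ with $0\le\tau<\max w$. There are at most $K$ such sets. Integrating $N_\omega\le A(1+b^{-|I|}|S|)$ over $\tau$ gives (4). $\square$

**Proposition 2.** *Let $\Gamma=Q^t/(2^t\rho)$.*

*(a) If $\Phi$ is satisfiable, there are $d\in\mathcal D$ and a nonempty set $J$ of sinks with $d(J)=\Gamma\,c(J)$.*

*(b) If $\Phi$ is unsatisfiable and the conclusion of Lemma 2 holds, then $c$ is robust feasible.*

**Proof.** (a) A solution of (C1)–(C3) gives a point of $P$ whose distributions are point masses. Its demand vector is the indicator of $J=\{(r,p(r)):r\in R^t\}$, so $d(J)=Q^t$. Since $p_I(r)$ depends only on $r_I$, exactly $Q^{|I|}$ depots of type $I$ are adjacent to $J$. Thus $c(J)=2^t\rho$.

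(b) Fix a point of $P$ and its demand vector $d$. Demands are at most 1, so the capacities of the arcs entering sinks impose no restriction. By Gale's theorem [6], it suffices to prove $d(J)\le c(J)$ for every set $J$ of sinks. Fix $J$, and let $\lambda$ be the indicator function of the set of depots adjacent to $J$.

For $j=t,\dots,0$ we define a nonnegative function $V_j$ on the depots whose type is contained in $[j]$. Let $V_t=\lambda$. Let $f$ be a depot of type $I\subseteq[j-1]$, and let $(z,y)\in R\times[b]^I$. Denote by $f[z,y]$ the depot of type $I\cup\{j\}$ that extends $f$ by $r_j=z$ and $(p_{ij})_{i\in I}=y$. Put
$$V_{j-1}(f)=V_j(f)+b^{-|I|}\sum_{z,y}V_j(f[z,y]). \tag{5}$$
There is one depot of empty type, so $V_0$ is a number. Unfolding (5) gives
$$V_0=\sum_{I\subseteq[t]}b^{-\binom{|I|}2}\sum_{f\text{ of type }I}\lambda(f).$$
By (2), it follows that
$$\big(2Q^{3/\kappa}\big)^tV_0\le c(J). \tag{6}$$

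For $j$ and $f$ as in (5), let
$$w_{j,f}(z,y)=\min\{V_j(f),\,V_j(f[z,y])\}.$$
By (5), the right-hand side of (4) for this function is at most $A\,V_{j-1}(f)$. Let $\Lambda$ be the union of all the sets $\Lambda_{w_{j,f}}$. There are at most $2^tK$ depots, so $|\Lambda|\le t^22^tK^3\le K^4\le Q^\kappa$.

For $0\le j\le t$ and $r\in R^j$, define a function of the rows $\alpha_{r_1},\dots,\alpha_{r_j}$ by
$$W_j(r)=\min\big\{V_j(I,r_I,p_I(r)):\ I\subseteq[j],\ \alpha_{r_i}\notin\Lambda\text{ for all }i\in I\big\}.$$
The choice $I=\emptyset$ is always allowed, and $W_0=V_0$. We claim that for $j\ge1$ and $r\in R^{j-1}$,
$$\sum_{z\in R}\tilde{\mathbb E}\,W_j(r,z)\le 2Q^{3/\kappa}\,\tilde{\mathbb E}\,W_{j-1}(r). \tag{7}$$

Let $f$, of type $I$, be the depot attaining the minimum in $W_{j-1}(r)$, with ties broken by a fixed rule. It is a function of $\alpha_{r_1},\dots,\alpha_{r_{j-1}}$. The set $I$ is also allowed in $W_j(r,z)$, so
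$$W_j(r,z)\le V_j(f)\le V_{j-1}(f)=W_{j-1}(r).$$
If $\alpha_z\notin\Lambda$, then $I\cup\{j\}$ is allowed as well. In all cases, therefore,
$$W_j(r,z)\le W_{j-1}(r)\,\mathbf 1(\alpha_z\in\Lambda)+w_{j,f}\big(z,(g_{ij}(z,\alpha_{r_i}))_{i\in I}\big).$$
Apply $\tilde{\mathbb E}$ for each $z$ and add. By Proposition 1, the first terms contribute at most $Q^{3/\kappa}\,\tilde{\mathbb E}W_{j-1}(r)$. The second terms do not involve the row $\alpha_z$, so they can be added under the joint distribution of $\alpha_{r_1},\dots,\alpha_{r_{j-1}}$. No row $\alpha_{r_i}$ with $i\in I$ lies in $\Lambda$. Hence (4) bounds their sum by $A\,V_{j-1}(f)=A\,W_{j-1}(r)$. This proves (7).

If $(r,p(r))\in J$, then $\lambda=1$ on all depots of that sink, and so $W_t(r)=1$. Using (3), (7) and (6) in turn,
$$d(J)\le\sum_{r\in R^t}\tilde{\mathbb E}\,W_t(r)\le\big(2Q^{3/\kappa}\big)^tV_0\le c(J).\qquad\square$$

We now compute the exponent. We have $Q=\Theta(b^v)$, and the maximum of $vi-\binom i2$ over integers $i$ is $v(v+1)/2$. Therefore
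$$\lim_{n\to\infty}\frac{\log\Gamma}{\log K}=\frac{vt-v(v+1)/2-3vt/\kappa}{vt+t(t-1)/2}. \tag{8}$$
Take $\kappa=4t^2$ and $v=\lfloor yt\rfloor$, where $y=(\sqrt5-1)/2$. As $t\to\infty$, the right-hand side of (8) tends to
$$\frac{2y-y^2}{2y+1}=1-y=\theta .$$

### 2.3. Removing the auxiliary variables

So far $\mathcal D$ is a projection of a polytope with many more than $K$ variables. Let $P'=\{\psi\ge0:M\psi=\beta\}$ be the system for $P$ together with the demand variables and the equations (3). Its coefficients are in $\{0,\pm1\}$, and all its variables lie in $[0,1]$. Let $n'$ be the number of these variables.

We take a power of the network that is large enough to make $n'$ negligible. Nested scaled copies of a polytope are also used in [1], with a different network.

**Proposition 3.** *For every $N\ge1$ one can construct, in time polynomial in $(2^tK)^N$ and the size of the system $P'$, an instance of the form described in Theorem 1 with at most $(n'+2)(2^tK)^N$ arcs. Its congestion is at least $\Gamma^N$ in case (a) of Proposition 2, and at most 1 in case (b).*

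**Proof.** The new sinks and depots are the $N$-tuples of old sinks and of old depots. A depot is joined to a sink, by an arc of capacity 1, if they are adjacent in every coordinate. The arc from $s$ to a tuple of depots has the product of the corresponding old capacities.

For each sequence $\sigma$ of fewer than $N$ old sinks, introduce a vector $\psi^\sigma$ subject to
$$\psi^\sigma\ge0,\qquad M\psi^\sigma=x_\sigma\beta .$$
Here $x_\emptyset=1$, and $x_{\sigma j}$ denotes the demand coordinate of $\psi^\sigma$ at the old sink $j$. Since $P'$ is nonempty and bounded, these constraints say that $\psi^\sigma\in x_\sigma P'$, also when $x_\sigma=0$. In particular, all variables lie in $[0,1]$.

The demand of a sink $\sigma$ of length $N$ is $x_\sigma$. Every other variable is declared to be the demand of an additional sink, joined directly to $s$ by an arc of capacity 1. There are at most $n'K^N$ additional sinks, and their demands can always be served. The bound on the number of arcs follows.

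In case (a), let $\psi\in P'$ give the demand vector $d$, and take $\psi^\sigma=x_\sigma\psi$ for all $\sigma$. The set $J^N$ has demand $d(J)^N$, and its adjacent depots receive total capacity $c(J)^N$. The congestion is at least $\Gamma^N$.

In case (b), take any solution of the new system. If $x_\sigma>0$, the vector $(x_{\sigma j}/x_\sigma)_j$ belongs to the old uncertainty set. Let $\pi^\sigma(f,j)$ be the flow from depot $f$ to sink $j$ in a feasible routing of it. If $x_\sigma=0$, put $\pi^\sigma=0$. From $(f_1,\dots,f_N)$ to $(j_1,\dots,j_N)$ send
$$\prod_{i=1}^N\pi^{j_1\cdots j_{i-1}}(f_i,j_i).$$
Summing over the depots gives $x_{j_1\cdots j_N}$, as required. Summing over $j_N,j_{N-1},\dots,j_1$, in this order, gives at most the product of the capacities of $f_1,\dots,f_N$. The routing is feasible. $\square$

**Proof of Theorem 1.** By (8), we can fix $t$, $v$ and $\kappa$ so that $\Gamma\ge K^{\theta-\varepsilon/2}$ for all large $n$. Apply Proposition 3 with $N=\lceil\log_2(n'+2)\rceil=(\log n)^{O(1)}$. The whole construction takes quasi-polynomial time, and the resulting network has $m\le(2^{t+1}K)^N$ arcs. For large $n$,
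$$\Gamma^N\ge K^{(\theta-\varepsilon/2)N}\ge(2^{t+1}K)^{(\theta-\varepsilon)N}\ge m^{\theta-\varepsilon}.$$
The probability bound comes from Lemma 2. $\square$

**Corollary 1.** *Let $\varepsilon\in\,]0,\theta[$. Unless NP ⊆ BPQP, the congestion of directed single-source instances cannot be approximated within $m^{\theta-\varepsilon}$ in polynomial time.*

## 3. Hardness of approximating min-cost capacity expansion

In the problem R-CEP-PU of [10], we are given existing capacities and unit costs $\gamma_u>0$. We seek additional capacities $x\ge0$ of minimum cost $\sum_u\gamma_ux_u$ that make the network robust feasible. The single-source case is called R-SSCEP-PU.

When existing capacities are present, the reduction in [10] shows that it is hard to decide whether the optimum is zero, which rules out every finite ratio. Approximation is meaningful when *the existing capacities are zero*, as in [1,2], and we restrict attention to that case. An $\alpha$-approximation algorithm returns a robust feasible vector whose cost is at most $\alpha$ times the optimum.

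A reduction from congestion to linear cost is given in [1]. For completeness we prove the form we need, using multiplicative weights [11].

**Proposition 4.** *Let $\alpha\ge1$ be an integer. Using at most $m$ calls to an $\alpha$-approximation algorithm for the cost problem on $(G,\mathcal D)$, and polynomial additional time, one can distinguish $\operatorname{cong}(G,c,\mathcal D)\le1$ from $\operatorname{cong}(G,c,\mathcal D)>4\alpha\log_2(3m)$.*

**Proof.** Start with weights $w_u=1$ and perform $m$ rounds. In each round, let $W=\sum_uw_u$ and call the algorithm with costs $\gamma_u=(w_u/W+1/m)/c_u$. Let $x$ be its answer and put $z_u=\lceil x_u/c_u\rceil$. Check that
$$\sum_u(w_u/W+1/m)\,z_u\le4\alpha. \tag{9}$$
If the check fails, stop. Otherwise multiply each $w_u$ by $1+z_u/(4\alpha m)$.

The vector $c$ has cost 2. If it is robust feasible, the left-hand side of (9) is at most $2\alpha+2\le4\alpha$, so every check succeeds.

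Conversely, suppose that every check succeeds. By (9), each integer $z_u$ is at most $4\alpha m$, so all numbers keep polynomial length. Also by (9), $W$ grows by a factor of at most $1+1/m$ per round, and its final value is at most $3m$. Let $\bar z_u$ be the average of $z_u$ over the rounds. Since $1+\xi\ge2^\xi$ on $[0,1]$, the final weight of $u$ is at least $2^{\bar z_u/(4\alpha)}$. Thus $\bar z_u\le4\alpha\log_2(3m)$. Each vector $(z_uc_u)_u$ is robust feasible, and hence so is their average. The congestion is therefore at most $4\alpha\log_2(3m)$. $\square$

**Theorem 2.** *Let $\varepsilon\in\,]0,\theta[$. Unless NP ⊆ BPQP, R-SSCEP-PU with zero existing capacities has no polynomial-time approximation algorithm with ratio $m^{\theta-\varepsilon}$, $K^{\theta-\varepsilon}$ or $|X|^{\theta-\varepsilon}$. This holds even if all directed paths have at most two arcs and $\mathcal D$ is given by explicit linear constraints on the demands.*

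**Proof.** Apply Theorem 1 with $\varepsilon/2$. Its instances satisfy $K\le m$ and $|X|\le m+1$, so each of the three ratios is at most $\alpha=\lceil(m+1)^{\theta-\varepsilon}\rceil$. For large $m$ we have $4\alpha\log_2(3m)<m^{\theta-\varepsilon/2}$. By Proposition 4, such an algorithm would decide 3-SAT in randomized quasi-polynomial time. $\square$

Combining this with the upper bound of [2] gives the following.

**Corollary 2.** *Suppose that NP ⊄ BPQP. For both R-SSCEP-PU and R-CEP-PU with zero existing capacities, the infimum of the exponents $a$ for which a polynomial-time $O(K^a)$-approximation exists lies in $[\theta,1/2]$.*

## 4. A special case that is hard assuming only P ≠ NP

A *hub network* consists of a source $s$, a hub $o$ and a set of sinks. Its arcs are $(s,o)$ and, for every sink $j$, the two arcs $(s,j)$ and $(o,j)$. The underlying graph is planar and has treewidth two.

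We use the projective PCP of Dinur, Harsha and Kindler [5, Theorem 5.1] in the following form. There is a constant $C_0$ such that 3-SAT, on inputs of size $n$, has a polynomial-time verifier with these properties:

- it uses $O(\log n)$ random bits and reads $k=O(\log\log n)$ distinct positions of a proof;
- for each random string, the accepted answer tuples can be listed in polynomial time, because the first answer has $O(\log n)$ bits and determines the others;
- a satisfiable formula has a proof that is always accepted;
- for an unsatisfiable formula, every proof is accepted with probability at most $\eta=n^{-1/(\log\log n)^{C_0}}$.

**Theorem 3.** *There is a constant $C$ such that, unless P = NP, neither the congestion nor R-SSCEP-PU with zero existing capacities can be approximated within $m^{1/(\log\log m)^C}$ in polynomial time. This holds on hub networks, where $m=2K+1$, with $\mathcal D$ given by explicit linear constraints on the demands.*

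**Proof.** Let $N$ be the number of random strings, and put $M=\lfloor\eta^{-1/(k+1)}\rfloor$. Create a sink $(r,a)$ for each random string $r$ and each answer tuple $a$ accepted on $r$. The arc $(s,o)$ has capacity $N/M$. The arcs from $s$ to the sinks have capacity $1/M$, and those from $o$ have capacity 1.

The polytope $\mathcal D$ requires each $d(r,\cdot)$ to be a probability distribution. It also requires any two random strings reading the same position to induce the same distribution on the symbol at that position. If $\mathcal D$ is empty, the formula is unsatisfiable and we stop. By adding sinks of zero demand, we may assume that $n\le m\le n^{O(1)}$.

If the formula is satisfiable, a correct proof gives a vector of $\mathcal D$ with $N$ unit demands. The arcs entering the set formed by these sinks and the hub have total capacity $2N/M$. The congestion is at least $M/2$.

Suppose that the formula is unsatisfiable, and let $d\in\mathcal D$. Call a symbol *heavy* at a position if its probability there exceeds $1/M$. Each position has fewer than $M$ heavy symbols. Form a random proof by choosing a heavy symbol uniformly and independently at each position that has one.

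If $d(r,a)>1/M$ for some $a$, then all symbols of $a$ are heavy, so this proof is accepted on $r$ with probability at least $M^{-k}$. By soundness, there are at most $\eta M^kN\le N/M$ such strings $r$. The demands exceeding $1/M$ therefore total at most $N/M$, and we send them through the hub. All other demands use their direct arcs. The congestion is at most 1.

For large $n$ we have $M/2\ge n^{1/(\log\log n)^{C_0+2}}$. With $C=C_0+3$ and $\alpha=\lceil m^{1/(\log\log m)^C}\rceil$, this exceeds $4\alpha\log_2(3m)$. This proves the statement for congestion, and Proposition 4 gives the statement for cost. $\square$

## 5. Conclusion

Unless NP ⊆ BPQP, directed robust network design under polyhedral demand uncertainty cannot be approximated within $K^{0.381}$, even with one source and paths of two arcs. The known $O(\sqrt K)$ guarantee thus cannot be replaced by a subpolynomial one under this assumption. Under P ≠ NP alone, an almost polynomial loss is unavoidable already on hub networks.

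Three questions remain open. The first is to locate the optimal exponent in the interval $[(3-\sqrt5)/2,\,1/2]$. The second is whether a polynomial lower bound follows from P ≠ NP. The third is whether comparable bounds hold for knapsack-constrained uncertainty sets.

## References

[1] Y. Al-Najjar, W. Ben-Ameur, J. Leguay, On the approximability of robust network design, Theoretical Computer Science 860 (2021) 41–50.

[2] Y. Al-Najjar, W. Ben-Ameur, J. Leguay, Approximability of robust network design: the directed case, in: STACS 2022, LIPIcs 219, 6:1–6:16.

[3] L. Babai, L. Fortnow, C. Lund, Non-deterministic exponential time has two-prover interactive protocols, Computational Complexity 1 (1991) 3–40.

[4] C. Chekuri, G. Oriolo, M.G. Scutellà, F.B. Shepherd, Hardness of robust network design, Networks 50 (1) (2007) 50–54.

[5] I. Dinur, P. Harsha, G. Kindler, Polynomially low error PCPs with polyloglog n queries via modular composition, in: STOC 2015; full version arXiv:1505.06362.

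[6] D. Gale, A theorem on flows in networks, Pacific Journal of Mathematics 7 (1957) 1073–1082.

[7] A. Gupta, J. Kleinberg, A. Kumar, R. Rastogi, B. Yener, Provisioning a virtual private network: a network design problem for multicommodity flow, in: STOC 2001, 389–398.

[8] V. Guruswami, C. Umans, S. Vadhan, Unbalanced expanders and randomness extractors from Parvaresh–Vardy codes, Journal of the ACM 56 (4) (2009), Article 20.

[9] I.M. Hair, A. Sahai, Resolving the hardness of approximation factor for the Euclidean shortest vector problem and more, arXiv:2612.12869, 2026.

[10] M. Minoux, Robust network optimization under polyhedral demand uncertainty is NP-hard, Discrete Applied Mathematics 158 (5) (2010) 597–603.

[11] S.A. Plotkin, D.B. Shmoys, É. Tardos, Fast approximation algorithms for fractional packing and covering problems, Mathematics of Operations Research 20 (2) (1995) 257–301.

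[12] A. Samorodnitsky, L. Trevisan, A PCP characterization of NP with optimal amortized query complexity, in: STOC 2000, 191–199.

[13] H.D. Sherali, W.P. Adams, A hierarchy of relaxations between the continuous and convex hull representations for zero-one programming problems, SIAM Journal on Discrete Mathematics 3 (3) (1990) 411–430.
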